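\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\mR}{\mathcal{R}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\sort}{\mathit{sort}}
\newcommand{\rows}{\mathit{rows}}

\title{Schema Independence of Castor from One Join Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A relational learning algorithm is schema independent if it learns equivalent definitions from equivalent databases. The main theorem of Picado, Termehchy, Fern, and Ataei states that their algorithm, Castor, has this property under decomposition and composition of relations. Their proof presupposes that each joined tuple contributes its own block of literals to a clause. The algorithm as printed does not maintain such blocks, and we show that for it the theorem fails on a database of three tuples. With the blocks maintained, we prove the theorem for all decompositions and compositions, all databases, and all parameters. The proof rests on one identity: regrouping a natural join does not change its value. It needs no join trees, no matching of literals across schemas, and no induction on shared literals. We also show that maintaining blocks changes nothing when relations are split on a key, and that on the decompositions of a relation it is the only possible repair.
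\end{abstract}

\section{Introduction}

A relational learning algorithm receives a database and labeled examples of a new relation, and it returns Datalog rules that define this relation. The same data can be stored under many schemas, and the meaning of the rules should not depend on which one was chosen. Picado, Termehchy, Fern, and Ataei~\cite{castor} called this property \emph{schema independence}. They showed that several standard algorithms lack it, and they designed Castor to achieve it by following inclusion dependencies. Their main theorem, the conclusion of Lemmas~7.5, 7.7, and~7.8 of~\cite{castor}, is that Castor is schema independent under decomposition and composition.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\hline
Decomposed & Composed\\
\hline
student(\underline{stud}) & student(\underline{stud}, phase, years)\\
inPhase(\underline{stud}, phase) & \\
yearsInProgram(\underline{stud}, years) & \\
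\hline
\end{tabular}
\caption{Fragments of two schemas for the UW-CSE database, from~\cite{castor}.}
\label{tab:uw}
\end{table}

\begin{example}
Under the first schema of Table~\ref{tab:uw}, three tuples say that Abe is a second-year student in the prelim phase. Under the second, one tuple does. In both cases, joining the relations that are tied by inclusion dependencies gives the \emph{row} $(\mathit{Abe},\mathit{prelim},2)$. An algorithm whose decisions depend only on rows cannot tell the schemas apart.
\end{example}

Our proof consists of checking that Castor is such an algorithm. One qualification is unavoidable. Two rows may have a tuple in common. The printed algorithm then writes the common literal only once, and what happens to one row affects the other. \emph{For the printed algorithm the theorem is false.} We prove it for Castor with one bookkeeping rule added: each row keeps its own block of literals. The proof in~\cite{castor} takes this property for granted. Our contributions are as follows.

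\begin{itemize}
\item We give two small counterexamples for the printed algorithm. The second works for every ordering of the literals (Section~\ref{sec:overlap}).
\item We give a one-page proof that Castor with blocks is schema independent, with no restriction on the decompositions, compositions, databases, or parameters (Section~\ref{sec:proof}). The proof also covers the extensions to safe clauses and general decompositions (Section~\ref{sec:ext}).
\item We show that the rule has no effect when relations are split on a key, so there the theorem holds for the printed algorithm. We also show that this case determines what any correct version of Castor must output on all equivalent schemas (Section~\ref{sec:rel}).
\end{itemize}

\section{Background}

\subsection{Related Work}

The only earlier proof that we know is the one in~\cite{castor}, whose numbering we follow; a preliminary report is~\cite{workshop}. It compares two runs literal by literal. It uses join trees for bottom-clause construction, a case analysis of the reasons why a literal is deleted during generalization, and an induction on overlapping instances for negative reduction. We instead describe a single run in terms that do not mention the schema. This also covers clause minimization and hypothesis invariance, for which \cite{castor} gives no separate argument.

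Inclusion classes are due to~\cite{castor}, as is the idea that one literal over a composed schema corresponds to a group of literals over a decomposed one. We also recall joins of inclusion classes being used to order literals in an early version of that work, and we claim no novelty for Lemma~\ref{lem:rows}. Chodpathumwan et al.~\cite{repind} discuss learning over a universal representation, and set it aside because one need not exist. Rows serve as such a representation, with one universal relation~\cite{ahv} for each inclusion class. Reading coverage as a homomorphism goes back to Chandra and Merlin~\cite{cm}. Castor takes bottom-clauses from Progol~\cite{progol} and its search from ProGolem~\cite{progolem}.

\subsection{Basic Definitions}

A \emph{schema} consists of finitely many relation symbols and a set of constraints. Each relation $R$ has a nonempty attribute set $\sort(R)$. An \emph{instance} $I$ assigns to each $R$ a finite relation $I_R$ so that the constraints hold. A tuple is a function from attributes to constants. We write $\pi$ for projection and $\bowtie$ for natural join. An \emph{inclusion dependency (IND) with equality}, written $R[X]=R'[X]$ with $X\ne\emptyset$, says that $\pi_X(I_R)=\pi_X(I_{R'})$. As in~\cite{castor}, implied constraints count as constraints of the schema.

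A \emph{clause} has the form $T(\mathbf{x})\leftarrow L_1,\dots,L_n$, where $T$ is the target relation and the \emph{literals} $L_i$ are atoms over the schema. The body is ordered and may contain repetitions. The clause \emph{covers} an example $e$ on $I$ if some substitution maps the head to $e$ and every $L_i$ to a tuple of $I$. A \emph{definition} $h$ is a finite set of clauses, and $h(I)$ is the set of examples that they cover. A literal is \emph{head-connected} if it is linked to the head by a chain of literals in which neighbors share a variable.

\section{Framework}

\subsection{Schema Independence}

A learning algorithm $\mathcal{A}$ maps an instance $I$, examples $E=(E^+,E^-)$, and parameters $\theta$ to a definition in its \emph{hypothesis space}, which depends on the schema and on $\theta$. We count the sequence of random choices as part of $\theta$, and we regard two runs that both fail to halt as agreeing.

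Let $\tau$ be a bijection from the instances of $\mR$ to those of $\mS$. Definitions $h$ over $\mR$ and $h'$ over $\mS$ are \emph{equivalent}, written $h\equiv h'$, if $h(I)=h'(\tau(I))$ for every instance $I$.

\begin{definition}[{\cite[Definitions 3.9 and 3.10]{castor}}]
Algorithm $\mathcal{A}$ is \emph{hypothesis invariant} under $\tau$ if, for every $\theta$, each member of either hypothesis space is equivalent to a member of the other. It is \emph{schema independent} under $\tau$ if, in addition, $\mathcal{A}(I,E,\theta)\equiv\mathcal{A}(\tau(I),E,\theta)$ for all $I$, $E$, and $\theta$.
\end{definition}

\subsection{Decomposition and Composition}

\begin{definition}
A \emph{decomposition} replaces each relation $R$ by \emph{pieces} $S_1,\dots,S_n$, $n\ge1$, that are connected through shared attributes and whose sorts have union $\sort(R)$. Projection onto the pieces must be a bijection between the instances of the two schemas, and every instance must satisfy
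\begin{equation}\label{eq:lossless}
I_R=\pi_{\sort(S_1)}(I_R)\bowtie\dots\bowtie\pi_{\sort(S_n)}(I_R).
\end{equation}
A \emph{composition} is the inverse of a decomposition. A \emph{decomposition/composition} is a finite sequence of the two.
\end{definition}

This includes the transformations of~\cite[Section~4]{castor}. Those are also required to be acyclic, which our proof does not use.

\subsection{Inclusion Classes}

Castor joins relations along INDs with equality, and \cite[Section~7.1]{castor} writes these joins as natural joins. Accordingly, we name attributes so that two relations share an attribute $A$ only if $R[A]=R'[A]$ holds. This can always be arranged. Among the relations that have $A$, the condition is an equivalence relation, and we give each equivalence class its own copy of $A$. A column of a piece holds the same values as the column it came from. Hence pieces inherit the names of their parent, and a decomposition remains a decomposition.

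\begin{definition}
An \emph{inclusion class} is a connected component of the graph in which two relations are adjacent if they share an attribute. A \emph{row} of $I$ is a tuple in the natural join of the relations of one class, and $\rows(I)$ is the set of rows of all classes. An \emph{inclusion instance} in a clause is a choice of one literal for each relation of a class, agreeing on shared attributes.
\end{definition}

Distinct classes have disjoint attribute sets, so a row determines its class. The classes discussed in~\cite{castor} have acyclic, pairwise consistent joins, so each of their tuples is part of a row. In any other class, a tuple that is part of no row is not fetched.

\section{Castor}

We restate the algorithm of~\cite[Section~7]{castor}. Like the proofs there, we leave out the implementation shortcuts: coverage and redundancy tests are exact, and the number of joining tuples is not capped.

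\subsection{Bottom-Clause Construction}

Each constant $c$ has its own variable $x_c$, and a tuple becomes a literal by replacing constants with their variables. The \emph{bottom-clause} of a seed example starts with the head obtained from the seed in this way. An iteration selects every tuple that contains a constant seen before the iteration began. It follows the INDs to complete that tuple to a row in all possible ways, and adds the new literals of these rows. A selected tuple is written before the tuples fetched to complete it. The construction stops after an iteration that fetches no new row or brings the number of variables to at least a parameter $v$.

The clause is then \emph{minimized}. From left to right, a literal is deleted if some substitution that fixes the head maps the body into the remaining literals.

\subsection{Generalization}

\paragraph{ARMG.} This operator generalizes a clause toward an example $e$. The \emph{blocking literal} is the first $L_i$ such that $T(\mathbf{x})\leftarrow L_1,\dots,L_i$ does not cover $e$. While there is one, ARMG does the following.
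\begin{enumerate}
\item It deletes the blocking literal.
\item It runs the \emph{IND check}: it repeatedly deletes any $R$-literal that, for some IND $R[X]=R'[X]$, has no $R'$-literal agreeing with it on $X$.
\item It deletes the literals that are not head-connected.
\end{enumerate}

\paragraph{Negative reduction.} This operator lists the inclusion instances $Y_1,Y_2,\dots$ of a clause in order of their first literals. It finds the least $i$ such that $Y_1,\dots,Y_i$ cover the same negative examples as the clause. It moves $Y_i$, and instances that link $Y_i$ to the head by a chain of shared variables, to the front. It discards the other instances after $Y_i$. It repeats this until the list stops shrinking.

\paragraph{Search.} To learn a clause, Castor starts from the minimized bottom-clause of the first uncovered positive example. A beam search applies ARMG toward sampled uncovered positive examples and keeps the best candidates that strictly improve the score. When there are none, the best clause so far goes through negative reduction. If the result meets a minimum condition, it joins the definition. This repeats while a positive example is uncovered. The score and the minimum condition depend only on which examples a clause covers. (Castor also minimizes the final clauses, which does not change their meaning.)

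\subsection{Overlapping Rows}\label{sec:overlap}

Both examples below decompose $R(A,B,C)$ in $\mR$ into $S_1(A,B)$ and $S_2(B,C)$ in $\mS$, with $S_1[B]=S_2[B]$. The beam has width one, all uncovered positive examples are sampled, and every learned clause is accepted. The score is the number of positive examples covered minus the number of negative ones.

\begin{example}\label{ex:fd}
Let $\mR$ have the functional dependency $B\to C$, and let
\[
I_R=\{(1,4,4),\ (2,4,4),\ (3,5,6)\}.
\]
The bottom-clauses of the seed $T(1,2)$ are, up to order,
\[
T(x,y)\leftarrow R(x,u,u),R(y,u,u)
\qquad\text{and}\qquad
T(x,y)\leftarrow S_1(x,u),S_2(u,u),S_1(y,u).
\]
Both are minimal. The second begins with an $S_1$-literal, since only $S_1$ contains a constant of the seed. By symmetry, suppose that it is $S_1(x,u)$. Let the other positive example be $T(3,2)$ and the only negative example be $T(3,3)$. Both bottom-clauses have score~1.

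Over $\mR$, ARMG toward $T(3,2)$ gives $T(x,y)\leftarrow R(y,u,u)$. This clause has score~2 and is the whole output.

Over $\mS$, the first literal forces $u=5$, so $S_2(u,u)$ is deleted as a blocking literal. The IND check then empties the body. The result has score~1 and is not kept. Negative reduction of the bottom-clause now puts $T(x,y)\leftarrow S_1(x,u),S_2(u,u)$ in the output. This clause covers $T(1,3)$, which the output over $\mR$ does not.
\end{example}

Here a literal that blocks one row is also taken away from another. Overlapping rows can also create an inclusion instance that was never fetched, and then no ordering of the literals helps.

\begin{example}\label{ex:mvd}
Let $\mR$ have the multivalued dependency $B\twoheadrightarrow A$, as \cite[Section~4]{castor} allows. Add to both schemas a relation $P$ on four new attributes, and let
\[
I_R=\{1,2\}\times\{0\}\times\{3,4\},\qquad
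I_P=\{(1,3,2,4),\ (5,5,2,4),\ (6,6,6,6)\}.
\]
The positive examples are $T(1,3)$ and $T(5,5)$, and the negative example is $T(6,6)$. Take $v=3$, so that each construction makes one iteration. Over $\mR$, the two bottom-clauses are
\[
T(x,y)\leftarrow P(x,y,a,c),R(x,b,y),R(x,b,c),R(a,b,y)
\qquad\text{and}\qquad
T(z,z)\leftarrow P(z,z,a,c).
\]
Some subclause of one of them is in the output and covers $T(5,5)$. As $5$ does not occur in $I_R$, this subclause has no $R$-literal. So it also covers $T(6,6)$.

Over $\mS$, the first bottom-clause is the minimal clause
\[
T(x,y)\leftarrow P(x,y,a,c),S_1(x,b),S_1(a,b),S_2(b,y),S_2(b,c).
\]
In any order, ARMG toward $T(5,5)$ deletes exactly $S_1(x,b)$ and $S_2(b,y)$. The result covers both positive examples and does not cover $T(6,6)$. Negative reduction preserves this, so the output does not cover $T(6,6)$.
\end{example}

Either example contradicts Lemma~7.7 of~\cite{castor} and proves the following.

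\begin{proposition}
Castor, as printed, is not schema independent under decomposition.
\end{proposition}

\section{Castor with Blocks}

The proof of Lemma~7.7 in~\cite{castor} asserts that the literals over a composed schema correspond, in order, to consecutive groups of literals over a decomposed one, and that a group disappears when one member is deleted. The proof of Lemma~7.8 asserts that these groups are the only inclusion instances. The following rule makes these assertions true.

\begin{definition}
\emph{Block Castor} writes the literals of each fetched row consecutively, as a \emph{block}. A literal common to several rows is written once in each. Blocks are kept apart from then on:
\begin{itemize}
\item the IND check looks for a literal's partner within its block;
\item the instances listed by negative reduction are the blocks;
\item minimization deletes a block if a substitution that fixes the head maps every block onto a remaining block.
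\end{itemize}
\end{definition}

Tie-breaking is left open in~\cite{castor}, although the proof there needs it to agree across schemas. We allow the new rows of an iteration to be ordered by any rule that sees only the rows. Lexicographic order is one such rule. A uniformly random order is another, and it does not depend on attribute names. The order within a block is arbitrary. Ties in the beam, or between linking chains, are broken by the positions of the candidates or blocks.

Following~\cite[Section~6.1]{castor}, bottom-clauses determine the hypothesis space. It consists of the definitions whose clauses arise from bottom-clauses, for any instance and seed, by deleting and reordering blocks.

\subsection{Proof of Schema Independence}\label{sec:proof}

Fix a decomposition/composition $\tau:\mR\to\mS$.

\begin{lemma}\label{lem:rows}
The inclusion classes of $\mR$ and $\mS$ have the same attribute sets, and $\rows(\tau(I))=\rows(I)$ for every instance $I$.
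\end{lemma}

\begin{proof}
The claim is symmetric and transitive, so let $\tau$ be one decomposition. The pieces of a relation are connected, and two relations share an attribute exactly when some of their pieces do. So each class of $\mS$ consists of all the pieces of the relations in one class of $\mR$. To compute its join, first join the pieces of each relation $R$. By~\eqref{eq:lossless} this gives $I_R$, and what remains is the join of the class of $\mR$.
\end{proof}

A \emph{pattern} is a list $p=(T(\mathbf{x});r_1,\dots,r_k)$ in which each $r_j$ maps the attributes of some class to variables. By Lemma~\ref{lem:rows}, the two schemas have the same patterns. The \emph{expansion} $p^{\mR}$ is the clause with head $T(\mathbf{x})$ whose $j$th block has one literal for each relation $R$ in the class of $r_j$, namely $r_j$ restricted to $\sort(R)$.

\begin{lemma}\label{lem:cover}
The examples that $p^{\mR}$ covers on $I$ are determined by $p$ and $\rows(I)$. Hence $p^{\mR}\equiv p^{\mS}$.
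\end{lemma}

\begin{proof}
By the definition of natural join, a substitution $\sigma$ maps the $j$th block into $I$ exactly when $\sigma\circ r_j\in\rows(I)$. This condition does not mention the schema, so Lemma~\ref{lem:rows} gives the equivalence.
\end{proof}

\begin{theorem}\label{thm:main}
Block Castor is schema independent under every decomposition/composition.
\end{theorem}

\begin{proof}
We show that each step produces the expansion of a pattern, and that this pattern can be computed from $\rows(I)$, $E$, and $\theta$ without knowing the schema. By Lemma~\ref{lem:cover}, such a computation can test which examples a pattern covers.

\emph{Bottom-clause.} A row contains a constant exactly when one of its tuples does. So an iteration appends the new members of $\rows(I)$ that contain a constant seen earlier, with each $c$ replaced by $x_c$. Their order and the stopping test depend only on rows.

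\emph{Minimization.} A substitution $\sigma$ maps block $i$ onto block $j$ exactly when $\sigma\circ r_i=r_j$. So the test for deleting a block depends only on the pattern.

\emph{ARMG.} Adding literals can only lose coverage. So the blocking literal lies in block $j$, for the least $j\ge1$ such that $(T(\mathbf{x});r_1,\dots,r_j)$ does not cover $e$. Once it is deleted, the literals of adjacent relations in that block fail the IND check, then their neighbors fail, and so on. The class is connected, so the whole block goes. The other blocks are intact and pass the check. Finally, the literals of a block are connected through shared variables. So the last step deletes exactly those blocks that no chain of $r_i$'s with shared variables links to the head.

\emph{Negative reduction and search.} These select and reorder whole blocks or whole clauses. They use only coverage, shared variables, positions, and $\theta$.

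By Lemma~\ref{lem:rows}, the runs on $I$ and $\tau(I)$ therefore compute the same patterns. By Lemma~\ref{lem:cover}, their outputs are equivalent. Since $\tau$ is a bijection, the two schemas also have the same set of bottom-clause patterns. So the two hypothesis spaces are expansions of the same sets of patterns, and Lemma~\ref{lem:cover} gives hypothesis invariance.
\end{proof}

\subsection{Safe Clauses and General Decomposition/Composition}\label{sec:ext}

The variant in~\cite[Section~7.3]{castor} learns only \emph{safe} clauses, in which every head variable occurs in the body. It rejects unsafe candidates, sorts instances by their number of head variables, and retains instances that supply missing head variables. With ties broken by position, these decisions depend only on the pattern. So the proof of Theorem~\ref{thm:main} applies unchanged.

In a \emph{general} decomposition~\cite[Section~7.4]{castor}, the INDs between pieces may be one-sided, and an instance is compared only with its own projections. Castor first promotes to an IND with equality every IND that holds with equality in its input. The INDs between pieces are all promoted, because the pieces are projections of one relation. Any other IND is promoted on both sides or on neither, because it compares the same sets of values. After promotion, the schemas are thus related by an ordinary decomposition, and the runs compute the same patterns. The outputs also agree on corresponding instances that violate the promoted INDs, since equality of rows needs only~\eqref{eq:lossless}.

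\subsection{Relationship to the Printed Algorithm}\label{sec:rel}

Call a schema \emph{keyed} if every inclusion class with several relations has an attribute set $X$ such that $X$ is a key of each of its relations, and any two of them share exactly $X$ and satisfy $R[X]=R'[X]$. The Original and 4NF UW-CSE schemas of~\cite[Example~3.4]{castor} are keyed. So is every schema with one relation, or with no IND with equality between distinct relations.

\begin{proposition}\label{prop:keyed}
On a keyed schema, the printed algorithm and Block Castor coincide, given the same order of literals and the same tie-breaking. With these choices, the printed algorithm is therefore schema independent under every decomposition/composition between keyed schemas.
\end{proposition}

\begin{proof}
In a class with one relation, the blocks are distinct single literals. In a class with common key $X$, distinct rows differ on $X$, and hence so do distinct blocks. Thus no literal is written twice, the inclusion instances are exactly the blocks, and a literal's partner for $R[X]=R'[X]$ can lie only in its own block. So the two versions of ARMG and of negative reduction agree.

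A substitution that maps the body into itself maps inclusion instances onto inclusion instances, and so blocks onto blocks. If its image misses a literal, it misses that literal's whole block. Left-to-right minimization of literals therefore deletes exactly the blocks that minimization of blocks deletes. The last claim follows from Theorem~\ref{thm:main}.
\end{proof}

One might hope that some other reading of Castor satisfies the theorem and learns different definitions. The following corollary rules this out on every schema that can be transformed into a keyed one. This includes every decomposition of a single relation and both examples of Section~\ref{sec:overlap}.

\begin{corollary}
Let $\mathcal{A}$ be schema independent under decomposition/composition, and let it agree on keyed schemas with the printed algorithm, run as in Proposition~\ref{prop:keyed}. If a decomposition/composition $\tau$ takes $\mR$ to a keyed schema, then $\mathcal{A}$ and Block Castor return equivalent definitions over $\mR$.
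\end{corollary}

\begin{proof}
Write $\mathcal{B}$ for Block Castor and fix $E$ and $\theta$. Then $\mathcal{A}(I)\equiv\mathcal{A}(\tau(I))\equiv\mathcal{B}(\tau(I))\equiv\mathcal{B}(I)$, by the hypotheses, Proposition~\ref{prop:keyed}, and Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusion and Future Work}

Decomposition and composition leave the rows of a database unchanged. When each row keeps its own block of literals, Castor sees nothing but rows, and schema independence follows. When overlapping rows share literals, as in the printed algorithm, the property fails.

Two questions remain. Blocks repeat shared literals, so a clause can be much longer than its set of distinct literals, and a compact representation would be useful. Also, our results concern the algorithm described in~\cite{castor}. We have not examined how the Castor software handles overlapping rows, or how its shortcuts affect the property.

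\begin{thebibliography}{9}

\bibitem{ahv}
S.~Abiteboul, R.~Hull, and V.~Vianu.
\emph{Foundations of Databases}. Addison-Wesley, 1995.

\bibitem{cm}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC}, 1977.

\bibitem{repind}
Y.~Chodpathumwan, J.~Picado, A.~Termehchy, A.~Fern, and Y.~Sun.
Representation independent analytics over structured data.
arXiv:1409.2553, 2014.

\bibitem{progol}
S.~Muggleton.
Inverse entailment and Progol.
\emph{New Generation Computing}, 13:245--286, 1995.

\bibitem{progolem}
S.~Muggleton, J.~Santos, and A.~Tamaddoni-Nezhad.
ProGolem: A system based on relative minimal generalisation.
In \emph{ILP}, 2009.

\bibitem{workshop}
J.~Picado, A.~Termehchy, and A.~Fern.
Schema independent relational learning.
In \emph{LearningSys Workshop}, 2015.

\bibitem{castor}
J.~Picado, A.~Termehchy, A.~Fern, and P.~Ataei.
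Schema independent relational learning.
Technical report, arXiv:1508.03846, 2015, revised 2017.
Conference version in \emph{SIGMOD}, 2017.

\end{thebibliography}

\end{document}
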